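# MINIMAX ESTIMATION WITH AN ARBITRARY NONDECREASING SHRINKAGE FUNCTION FOR SPHERICALLY SYMMETRIC DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be spherically symmetric about $\theta\in\mathbb R^p$, with $E_0\|X\|^2$ and $E_0\|X\|^{-2}$ finite. Let the loss be $(\delta-\theta)'D(\delta-\theta)$, where $D$ is positive definite and its trace exceeds twice its largest eigenvalue. For unimodal distributions, Brandwein and Strawderman gave a range of $a$ for which $(1-ar(\|X\|^2)/\|X\|^2)X$ is minimax when $0\le r\le1$, $r$ is nondecreasing and $r(t)/t$ is nonincreasing. We remove the condition on $r(t)/t$ and enlarge the range. For $p\ge4$ unimodality is not needed, and our range is strictly larger than theirs for every unimodal distribution except the uniform, where theirs is already exact. For $p=4$ and $D=I$ we find the exact range valid for all such $r$, for every distribution. For $p=3$ we determine the best constant valid for all unimodal distributions and all $D$; it lies between $.974$ and $.9743$.

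## 1. Introduction

Suppose we observe $X=\theta+Z$, where $Z$ has a known spherically symmetric distribution on $\mathbb R^p$, $p\ge3$. We estimate $\theta$ under quadratic loss

$$L(\delta,\theta)=\|\delta-\theta\|^2 \tag{1.1}$$

or general quadratic loss

$$L(\delta,\theta)=(\delta-\theta)'D(\delta-\theta), \tag{1.2}$$

where $D$ is symmetric and positive definite with largest eigenvalue $d_L$. Put $q=\operatorname{tr}D/d_L$ and $S=\|Z\|^2$. We assume throughout that

$$ES<\infty\qquad\text{and}\qquad ES^{-1}=E_0\|X\|^{-2}<\infty. \tag{1.3}$$

The estimator $X$ has constant risk and is minimax (Kiefer [12]), so an estimator is minimax exactly when its risk never exceeds that of $X$. Let $\mathcal R$ be the class of all nondecreasing functions $r:[0,\infty)\to[0,1]$. We study

$$\delta_{a,r}(X)=\Big(1-\frac{a\,r(\|X\|^2)}{\|X\|^2}\Big)X,\qquad a\ge0,\quad r\in\mathcal R,$$

and write $\delta_a$ when $r\equiv1$.

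For the normal distribution and loss (1.1), James and Stein [11] proved that $\delta_a$ is minimax for $a\le2/ES^{-1}$. Baranchik [2] extended this to all $r\in\mathcal R$, and Bock [4] treated loss (1.2). Strawderman [14] obtained the bound $2/ES^{-1}$ for scale mixtures of normals under the additional condition

$$r(t)/t\ \text{ is nonincreasing}. \tag{1.4}$$

Call $Z$ spherically symmetric unimodal (s.s.u.) if it has a density which is nonincreasing in $\|z\|$. The main theorem of Brandwein and Strawderman [8, Theorem 4.2.2] says that for such $Z$, and for $r\in\mathcal R$ satisfying (1.4), $\delta_{a,r}$ is minimax under (1.2) when

$$0\le a\le\frac{q-2}{p-2}\cdot\frac{c}{ES^{-1}}. \tag{1.5}$$

Here $c=2p/(p+2)$ for $p\ge4$. For $p=3$ they proved the result with $c=.75$ and suggested $c\approx.96$ on numerical evidence. Ralescu, Brandwein and Strawderman [13] reached $.93$, and also examined the exact range of $a$ for the uniform distribution in a three-dimensional ball. For $p\ge4$, Brandwein [6] dispensed with unimodality, retaining (1.4) and lowering $c$ to $2(p-2)/p$. Estimators of a more general form, subject to a superharmonicity condition, are treated in [9] and [15].

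Other bounds use the density. If $Z$ has density $f(\|z\|^2)$, let

$$F(s)=\tfrac12\int_s^\infty f(u)\,du,\qquad Q=F/f\quad\text{on }\{f>0\}.$$

Whenever we call $Q$ monotone, it is understood that $\{f>0\}$ is an interval with left endpoint $0$. Bock [5] and Brandwein, Ralescu and Strawderman [7] obtained larger constants for monotone $Q$, again with further conditions on $r$. Berger [3] needed only monotonicity of $r$, with the bound $a\le2(p-2)\inf Q$ under (1.1). That bound can be much smaller than the others, and it is zero for many thin-tailed distributions. The survey [10, Section 3.2] describes this choice between a good constant and the full class of functions $r$. For a single uniform distribution in a ball, both were already obtained in [8, Theorem 2.3.1].

We show that (1.4) can be dropped from the theorem of [8] and that its constant can be increased at the same time. For $p\ge4$ put $m=(p-2)/2$. Let $\mathcal K$ be the class of positive functions $K$ on $(0,\infty)$ with $K(s)$ nondecreasing and $K(s)/s$ nonincreasing. Define

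$$\bar K(s)=m\int_0^1K(su)u^{m-1}du,\qquad A(Z)=\inf_{K\in\mathcal K}\frac{2E\bar K(S)}{E[K(S)/S]}. \tag{1.6}$$

This number depends only on $p$ and the law of $S$. Our main result, Theorem 4.2.1, states that if $q>2$, then $\delta_{a,r}$ is minimax under (1.2) for **every** $r\in\mathcal R$ and $0\le a\le A(q-2)/(p-2)$, with the following values of $A$.

1. For $p\ge4$ and any spherically symmetric $Z$, take $A=A(Z)$. This is at least as large as the constants quoted above from [3], [6], [8] and [14]. It is strictly larger than that of [8] for every s.s.u. distribution which is not uniform in a ball. The resulting range cannot be enlarged if $Q$ is nonincreasing, or if $Q$ is nondecreasing and $D=I$.
2. For $p=4$, one may take the explicit number $A_4\ge A(Z)$ in (3.3.1). When $D=I$ the resulting range cannot be enlarged for any distribution.
3. For $p=3$ and s.s.u. $Z$, take $A=c_3/ES^{-1}$, where $c_3$ is defined in (2.2.2) and $.974<c_3<.9743$. No larger constant works for all s.s.u. distributions and all $D$. For scale mixtures of normals, take $A=2/ES^{-1}$.

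The new step is a two-sided differential inequality for averages over spheres (Lemma 2.1.1). It allows us to write the quadratic term of the conditional risk in terms of a member of $\mathcal K$ times a nondecreasing weight. The growth of the weight is then compensated by the increase of $r$. Conditioning on the radius, the divergence identity on spheres and the covariance argument for mixtures come from [6], [8], [9] and [14].

Section 2 treats uniform distributions, and Section 3 passes to general distributions under loss (1.1). Section 4 treats loss (1.2) and proves the statements about sharpness. Section 5 contains examples and remarks. Calculations and auxiliary lemmas are collected in Section 6.

## 2. Risk inequalities for uniform distributions with respect to quadratic loss

Write $T=\|X\|^2$ and

$$\varphi_r(\theta)=E[r(T)/T],\qquad \psi_r(\theta)=E[r(T)X'Z/T].$$

We omit the subscript when $r\equiv1$. If $p\ge4$ or $Z$ is s.s.u., these expectations are finite by Lemma 6.2.1 and the Cauchy–Schwarz inequality. Let $\Gamma(\theta)$ be the risk of $X$ minus the risk of $\delta_{a,r}$. Under (1.1),

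$$\Gamma=a(2\psi_r-a\varphi_{r^2})\ge a(2\psi_r-a\varphi_r), \tag{2.1}$$

with equality if $r$ takes only the values $0$ and $1$.

DEFINITION 2.1. $Z$ satisfies *condition $C(A)$* if $2\psi_r(\theta)\ge A\varphi_r(\theta)$ for all $\theta$ and all $r\in\mathcal R$.

By (2.1), $C(A)$ implies that $\delta_{a,r}$ is minimax under (1.1) for $0\le a\le A$ and $r\in\mathcal R$.

We often use the following observation. If $w$ is nondecreasing, and $h\le0$ to the left of $x_0$ and $h\ge0$ to the right of $x_0$, then

$$w(x)h(x)\ge w(x_0)h(x)\quad\text{for all }x. \tag{2.2}$$

### 2.1. The uniform distribution on a sphere when $p\ge4$

Let $Z$ be uniform on the surface $\|z\|^2=s$, and let $l=\|\theta\|^2>0$. Then $T=s+l+2\sqrt{sl}\,U$, where $U$ has density $\gamma_p(1-u^2)_+^{m-1/2}$ for a constant $\gamma_p$. Hence $T$ has density

$$g(t)=\gamma_p(4sl)^{-m}\Delta(t)_+^{m-1/2},\qquad \Delta(t)=4sl-(t-s-l)^2. \tag{2.1.1}$$

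Also $2X'Z=T+s-l$ and $2X'\theta=T+l-s$. Fix $b>0$ and define

$$H(s)=sE[T^{-1};T>b],\qquad \Psi(s)=E[X'Z/T;\,T>b],\qquad G(s)=g(b).$$

For $r=1_{(b,\infty)}$ we have $\varphi_r=H(s)/s$ and $\psi_r=\Psi(s)$. By Lemma 6.1.1, $H$ and $\Psi$ are continuously differentiable, and

$$H'(s)=I(s,l):=\int_b^\infty\frac{t+l-s}{2t^2}g(t)\,dt+\frac{b+s-l}{2b}g(b), \tag{2.1.2}$$

$$s\Psi'(s)+m\Psi(s)=mH(s)+sG(s). \tag{2.1.3}$$

LEMMA 2.1.1. *For $p\ge4$ and all $s>0$, $\ 0\le H'(s)\le H(s)/s+G(s)$.*

PROOF. The density $g$ is symmetric in $(s,l)$, so

$$I(s,l)+I(l,s)=H(s)/s+G(s).$$

Both inequalities therefore follow if $I(s,l)\ge0$ for all $s,l>0$. By continuity we may assume $s\ne l$.

CASE 1. $s<l$ and $b\ge l-s$. Both terms in (2.1.2) are nonnegative.

CASE 2. $s<l$ and $b<l-s$. The integrand is nonnegative, and $g$ is nondecreasing on $(0,s+l]$. So the integral is at least

$$g(b)\int_b^{l-s}\frac{l-s}{2t^2}\,dt=\frac{l-s-b}{2b}g(b),$$

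which cancels the second term.

CASE 3. $s>l$. The second term is nonnegative. The factor $t+l-s$ changes sign once, from negative to positive. By (2.2) it suffices to show that the integral over $(0,\infty)$ is nonnegative. That integral equals

$$E[X'\theta/T^2]=-l\,\frac{\partial}{\partial l}ET^{-1},$$

which is nonnegative by Lemma 6.2.1. □

LEMMA 2.1.2. *For $p\ge4$ and every $\varepsilon>0$ there are continuously differentiable functions $K\in\mathcal K$ and $w\ge0$ such that*

$$H+\varepsilon=wK,\qquad 0\le w'K\le G. \tag{2.1.4}$$

PROOF. Put

$$K(s)=\exp\int_1^s\min\Big\{\frac{H'(v)}{H(v)+\varepsilon},\frac1v\Big\}dv,\qquad w=\frac{H+\varepsilon}{K}.$$

Since $H'\ge0$, we have $0\le K'/K\le1/s$, so $K\in\mathcal K$. Moreover $w'K=(H'-(H+\varepsilon)/s)_+$, and this is at most $G$ by Lemma 2.1.1. □

LEMMA 2.1.3. *Let $p\ge4$. Suppose (2.1.4) holds for some $\varepsilon\ge0$, with $K\in\mathcal K$ and $w\ge0$ continuously differentiable. Then for each $a>0$ there is a constant $w_0\ge0$ such that, for all $s>0$,*

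$$2(\Psi(s)+\varepsilon)-a\,\frac{H(s)+\varepsilon}{s}\ \ge\ w_0\Big(2\bar K(s)-a\,\frac{K(s)}s\Big).$$

PROOF. For $0<u\le1$ we have $uK(s)\le K(su)\le K(s)$. Thus

$$\frac m{m+1}K\le\bar K\le K. \tag{2.1.5}$$

Let $y(s)=s^m(\Psi+\varepsilon-w\bar K)$. Since $(s^m\bar K)'=ms^{m-1}K$, relations (2.1.3)–(2.1.5) give

$$y'=s^m(G-w'\bar K)\ge0.$$

Also $y(0+)=0$, because $|\Psi|\le\sqrt{s/b}$ and $0\le w\bar K\le H+\varepsilon\le s/b+\varepsilon$. Hence $\Psi+\varepsilon\ge w\bar K$.

The left side of the asserted inequality is therefore at least $wh$, where $h=2\bar K-aK/s$. The function $h$ is continuous and nondecreasing. By (2.1.5) it is negative for small $s$ and positive for large $s$. Since $w$ is nondecreasing, (2.2) completes the proof. □

In four dimensions the factor $K$ can be chosen concave. Put $K_v(s)=\min(s/v,1)$ for $v>0$, and $K_0\equiv1$.

LEMMA 2.1.4. *If $p=4$, the hypothesis of Lemma 2.1.3 holds with $\varepsilon=0$ and $K=\int K_v\,\mu(dv)$ for a finite positive measure $\mu$ on $(0,\infty)$.*

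PROOF. By Lemma 6.1.2,

$$H'(s)=\frac{\arccos\chi(s)}{\pi l},\qquad \chi(s)=\frac{b+s-l}{2\sqrt{bs}},$$

where $\arccos$ is extended by $\pi$ to the left of $-1$ and by $0$ to the right of $1$. In particular $H$ is a positive constant for large $s$. Also $H(0+)=0$, and $H(s)>0$ whenever $s+l\ge b$.

CASE 1. $b\le l$. Here $\chi$ is increasing, so $H$ is concave. Take $K=H$ and $w=1$.

CASE 2. $b>l$. Here $\chi$ decreases on $(0,b-l]$ and increases afterwards. So $H$ is convex on $(0,b-l]$ and concave on $[b-l,\infty)$. The function $sH'-H$ vanishes near $0$, is nondecreasing on the first interval, is nonincreasing on the second, and is eventually negative. It therefore has a zero $s_1\ge b-l$ and is nonnegative on $(0,s_1]$.

Let $K(s)=sH(s_1)/s_1$ for $s\le s_1$ and $K(s)=H(s)$ for $s\ge s_1$, and put $w=H/K$. Then $K$ is concave and continuously differentiable. Moreover $w'K$ equals $H'-H/s$ on $(0,s_1]$ and $0$ afterwards. So (2.1.4) follows from Lemma 2.1.1.

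In both cases $K$ is positive, concave and eventually constant, with $K(0+)=0$. It therefore has the stated form, with $\mu(dv)=-v\,dK'(v)$. □

### 2.2. The uniform distribution in a ball when $p=3$

Let $W$ be uniform in the unit ball of $\mathbb R^3$, let $Z=RW$ with $R>0$ fixed, and take $\theta=(\lambda,0,0)'$, $\lambda\ge0$. Then $\|X\|$ has density $3R^{-3}\rho^2\omega_R(\rho)$, where $\omega_R(\rho)$ is the fraction of the sphere $\|x\|=\rho$ lying in the ball $\|x-\theta\|\le R$. A coordinate of a uniform point on a sphere in $\mathbb R^3$ is uniformly distributed, so

$$\omega_R(\rho)=\begin{cases}1,&\rho\le R-\lambda,\\[2pt] \dfrac{R^2-(\rho-\lambda)^2}{4\rho\lambda},&|R-\lambda|<\rho<R+\lambda,\\[6pt] 0,&\text{otherwise.}\end{cases} \tag{2.2.1}$$

Given $\|X\|=\rho$, the coordinate $X_1$ is uniform on $[-\rho,\rho]$ in the first case. In the second case it is uniform on $[(\rho^2+\lambda^2-R^2)/(2\lambda),\,\rho]$.

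Take $R=1$. Integrating (2.2.1) gives $\varphi=\frac32\Lambda(\lambda)$, where

$$\Lambda(\lambda)=1+\frac{1-\lambda^2}{2\lambda}\log\Big|\frac{1+\lambda}{1-\lambda}\Big|,\qquad\Lambda(0)=2,\quad\Lambda(1)=1.$$

Since $z=-\nabla(1-\|z\|^2)/2$ and $\operatorname{div}(x/\|x\|^2)=\|x\|^{-2}$, integration by parts gives $2\psi=E[(1-S)/T]$. We also have $2\psi=1+E[(S-\lambda^2)/T]$. Adding these, $4\psi=1+(1-\lambda^2)\varphi$. Hence $2\psi/\varphi=c(\lambda)/3$, in agreement with [8, (2.2.2)], where we define

$$c(\lambda)=\frac32(1-\lambda^2)+\frac1{\Lambda(\lambda)},\qquad c_3=\inf_{\lambda\ge0}c(\lambda). \tag{2.2.2}$$

Lemma 6.2.3 shows that $.974<c_3<.9743$. Note that $E\|W\|^{-2}=3$.

THEOREM 2.2.1. *The uniform distribution in the unit ball of $\mathbb R^3$ satisfies $C(c_3/3)$. For this distribution and loss (1.1), $\delta_a$ is not minimax if $a>c_3/3$.*

PROOF. The second assertion follows from (2.1) and (2.2.2). For the first, put $A=c_3/3$. Conditioning on $\|X\|$ gives

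$$2\psi_r-A\varphi_r=3\int r(\rho^2)\,n(\rho)\,\omega_1(\rho)\,d\rho,$$

where

$$n(\rho)=\begin{cases}2\rho^2-A,&\rho\le1-\lambda,\\ \frac32\rho^2-\lambda\rho+\frac12(1-\lambda^2)-A,&|1-\lambda|\le\rho\le1+\lambda.\end{cases}$$

The function $n$ is continuous on the support of $\omega_1$.

If $\lambda\le3/4$, then $\lambda/3\le1-\lambda$, and $n$ is increasing. If $3/4<\lambda\le1$, then $n\le1/8-A<0$ on $[0,1-\lambda]$, and $n$ is convex afterwards. If $\lambda>1$, then $n$ is convex and $n(\lambda-1)=-2(\lambda-1)-A<0$.

In every case $n$ changes sign at most once, from negative to positive. By (2.2) there is $r_0\ge0$ such that $2\psi_r-A\varphi_r\ge r_0(2\psi-A\varphi)$. The right side is nonnegative by (2.2.2). □

LEMMA 2.2.1. *For $p=3$, $r\in\mathcal R$ and any $\theta$, the function*

$$h(R)=R^2E\big[r(\|\theta+RW\|^2)/\|\theta+RW\|^2\big]$$

*is nondecreasing in $R>0$.*

PROOF. This is clear if $\theta=0$, so let $\lambda>0$. The function $h(R)=3\int r(\rho^2)R^{-1}\omega_R(\rho)\,d\rho$ is continuous, and for $R\ne\lambda$ we may differentiate under the integral sign. In the three cases of (2.2.1), $R^2\,\partial(\omega_R/R)/\partial R$ equals, respectively,

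$$-1,\qquad\frac{R^2+(\rho-\lambda)^2}{4\rho\lambda},\qquad0.$$

By (2.2), $h'(R)\ge r((R-\lambda)_+^2)\,h_1'(R)$, where $h_1$ is the function $h$ for $r\equiv1$. Finally $h_1(R)=E\|\theta/R+W\|^{-2}$ is nondecreasing by Lemma 6.2.1. □

## 3. Minimax estimators for spherically symmetric distributions with respect to quadratic loss

We use the covariance inequality: two functions of one random variable have nonnegative covariance if they are monotone in the same direction, and nonpositive covariance if they are monotone in opposite directions. We also use the representation [8, Lemma 3.1.1] of an s.s.u. vector as $RW$, with $W$ uniform in the unit ball and $R>0$ independent of $W$.

### 3.1. Minimax estimators when $p\ge4$

Every $K\in\mathcal K$ satisfies

$$\min(1,s)\le K(s)/K(1)\le\max(1,s). \tag{3.1.1}$$

So the expectations in (1.6) are finite. By (2.1.5), $E\bar K(S)\ge\frac{p-2}pEK(S)$. By the covariance inequality, $E[K(S)/S]\le EK(S)\,ES^{-1}$. These two facts, and the choices $K\equiv1$ and $K(s)=s$, give

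$$\frac{2(p-2)}{p\,ES^{-1}}\ \le\ A(Z)\ \le\ \min\Big\{\frac2{ES^{-1}},\ \frac{2(p-2)}pES\Big\}. \tag{3.1.2}$$

The lower bound is the constant of [6].

THEOREM 3.1.1. *If $p\ge4$, every spherically symmetric $Z$ satisfying (1.3) satisfies $C(A(Z))$.*

PROOF. Write $A=A(Z)$. If $\theta=0$, then (2.2) and (3.1.2) give

$$2\psi_r-A\varphi_r=E[r(S)(2-A/S)]\ge r(A/2)(2-AES^{-1})\ge0.$$

Let $\theta\ne0$ and $r=1_{(b,\infty)}$ with $b>0$. Given $S$, the vector $Z$ is uniform on a sphere. By Lemmas 2.1.2 and 2.1.3, for each $\varepsilon>0$ there are $K\in\mathcal K$ and $w_0\ge0$ such that

$$2\psi_r-A\varphi_r+\varepsilon(2-AES^{-1})\ \ge\ w_0E\big[2\bar K(S)-AK(S)/S\big].$$

The right side is nonnegative by (1.6). Letting $\varepsilon\to0$ gives $2\psi_r\ge A\varphi_r$. Letting $b\to0$ gives the same for $r\equiv1$, by dominated convergence.

A general $r\in\mathcal R$ satisfies

$$r(t)=r(0+)+\int_{(0,\infty)}1_{(b,\infty)}(t)\,dr(b)$$

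outside a countable set. When $\theta\ne0$, the law of $T$ has no atoms. Since $2\psi_r-A\varphi_r$ is linear in $r$, Fubini's theorem completes the proof. □

### 3.2. Evaluation of the bound

THEOREM 3.2.1. *Let $p\ge4$, and let $Z$ have density $f(\|z\|^2)$ and satisfy (1.3).*

*(a) $A(Z)\ge2(p-2)\inf Q$.*

*(b) If $Q$ is nonincreasing, then $A(Z)=2(p-2)ES/p$.*

*(c) If $Q$ is nondecreasing, then $A(Z)=2/ES^{-1}$.*

*(d) If $Z$ is s.s.u., then $A(Z)\ge2p/((p+2)ES^{-1})$. The inequality is strict unless $Z$ is uniform in a ball.*

PROOF. The density of $S$ is $Cs^mf(s)$ for a constant $C$. Write $k(s)=K(s)/s$. By Fubini's theorem,

$$E\bar K(S)=Cm\int_0^\infty f(s)\int_0^sK(u)u^{m-1}du\,ds=(p-2)\,C\int_0^\infty k(u)F(u)u^m\,du.$$

This proves (a). If $\{f>0\}$ is an interval with left endpoint $0$, the identity reads

$$E\bar K(S)=(p-2)E[Q(S)k(S)]. \tag{3.2.1}$$

The choices $K(s)=s$ and $K\equiv1$ then give $EQ(S)=ES/p$ and $E[Q(S)/S]=1/(p-2)$.

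In case (b) the covariance inequality gives $E[Qk]\ge EQ\,Ek$. In case (c), apply it to the law of $S$ reweighted by $1/S$, obtaining

$$E[QK/S]\ge E[Q/S]\,E[K/S]/ES^{-1}.$$

Together with the upper bounds in (3.1.2), these inequalities prove (b) and (c).

For (d), write $Z=RW$ and $S_0=\|W\|^2$. The function $Q$ belonging to $W$ is $(1-s)/2$, with mean $1/(p+2)$. Put

$$h(R)=E[K(R^2S_0)/S_0\mid R]=R^2E[k(R^2S_0)\mid R],$$

a nondecreasing function of $R$. Apply (3.2.1) to $W$ and $K(R^2\,\cdot)$. Two uses of the covariance inequality give

$$E[\bar K(S)\mid R]=(p-2)R^2E\Big[\frac{1-S_0}2\,k(R^2S_0)\,\Big|\,R\Big]\ge\frac{p-2}{p+2}\,h(R), \tag{3.2.2}$$

$$Ek(S)=E[R^{-2}h(R)]\le ER^{-2}\,Eh(R). \tag{3.2.3}$$

Since $ES^{-1}=pER^{-2}/(p-2)$, the inequality in (d) follows.

Suppose equality holds in (d). For $K\in\mathcal K$, $\log K$ is a 1-Lipschitz function of $\log s$. So $\{K\in\mathcal K:K(1)=1\}$ is compact under locally uniform convergence. By (3.1.1) and dominated convergence, the infimum in (1.6) is attained.

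For a minimizer, (3.2.2) is an equality almost surely, and (3.2.3) is an equality. Since $(1-s)/2$ is strictly decreasing, the first equality forces $k$ to be constant on $(0,R^2)$ for almost every $R$. Thus $h(R)=k(0+)R^2$ almost surely. The second equality then says that $ER^{-2}ER^2=1$, so $R$ is degenerate. □

Since $Q(s)=\frac12\int_0^\infty f(s+u)/f(s)\,du$, part (b) applies when $f$ is log-concave and positive near $0$. Part (c) applies when $f$ is log-convex, and so to all scale mixtures of normals satisfying (1.3). Parts (b) and (c) extend to the whole of $\mathcal R$ the bounds for monotone $Q$ studied in [5] and [7].

### 3.3. A necessary and sufficient condition when $p=4$

Define

$$A_4=\inf_{v\ge0}\ \frac{1+E[(S-v)/\max(S,v)]}{E[1/\max(S,v)]}. \tag{3.3.1}$$

THEOREM 3.3.1. *Let $p=4$, let $Z$ be spherically symmetric and satisfy (1.3), and let the loss be (1.1). For $a>0$ the following are equivalent:*

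*(i) $\delta_a$ is minimax;*

*(ii) $a\le A_4$;*

*(iii) $Z$ satisfies $C(a)$;*

*(iv) $\delta_{a,r}$ is minimax for every $r\in\mathcal R$.*

PROOF. In $\mathbb R^4$, $\|x\|^{-2}$ is the Newtonian kernel. With $v=\|\theta\|^2$, Newton's formula for the potential of a sphere gives

$$E[T^{-1}\mid S]=1/\max(S,v)=K_v(S)/S.$$

Since $2X'Z=T+S-v$ and $m=1$, it follows that

$$2E[X'Z/T\mid S]=1+(S-v)/\max(S,v)=2\bar K_v(S).$$

By (2.1), both (i) and (ii) are therefore equivalent to

$$E\big[2\bar K_v(S)-aK_v(S)/S\big]\ge0\quad\text{for all }v\ge0. \tag{3.3.2}$$

Assume (3.3.2). The case $v=0$ gives $a\le2/ES^{-1}$. Integration in $v$ gives $E[2\bar K(S)-aK(S)/S]\ge0$ for every $K$ of the form in Lemma 2.1.4. The proof of Theorem 3.1.1 now applies with $A=a$, with $\varepsilon=0$, and with Lemma 2.1.4 in place of Lemma 2.1.2. This gives (iii). Finally, (iii) implies (iv) by (2.1), and (iv) includes (i). □

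The proof also shows that $A_4\ge A(Z)$, since each $K_v$ belongs to $\mathcal K$.

### 3.4. Minimax estimators when $p=3$

THEOREM 3.4.1. *Let $p=3$ and assume (1.3). If $Z$ is s.s.u., it satisfies $C(c_3/ES^{-1})$. If $Z$ is a scale mixture of normals, it satisfies $C(2/ES^{-1})$.*

PROOF. Write $Z=\sigma Z_0$ with $\sigma>0$ independent of $Z_0$.

In the first case $Z_0=W$, which satisfies $C(A_0)$ with $A_0=c_3/3$ by Theorem 2.2.1.

In the second case $Z_0$ is standard normal and satisfies $C(A_0)$ with $A_0=2$. This is Baranchik's inequality. For smooth $r\in\mathcal R$, integration by parts gives $\psi_r=\varphi_r+2Er'(T)\ge\varphi_r$, and the general case follows by bounded pointwise approximation.

Let $h(\sigma)=\sigma^2E[r(T)/T\mid\sigma]$. Applying $C(A_0)$ to $\theta/\sigma$ and $r(\sigma^2\,\cdot)$, and then averaging over $\sigma$, gives $2\psi_r\ge A_0Eh(\sigma)$. In both cases $Z_0$ is a scale mixture of uniform distributions in balls, so $h$ is nondecreasing by Lemma 2.2.1. Hence

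$$\varphi_r=E[\sigma^{-2}h(\sigma)]\le E\sigma^{-2}\,Eh(\sigma).$$

Thus $Z$ satisfies $C(A_0/E\sigma^{-2})$. It remains to note that $ES^{-1}$ equals $3E\sigma^{-2}$ in the first case and $E\sigma^{-2}$ in the second. □

## 4. Minimax estimators with respect to general quadratic loss

### 4.1. Reduction to quadratic loss

As in [8, Section 4], we separate the direction of $\theta$ from the directions orthogonal to it, and interpolate between $q=2$ and $q=p$.

Rotate coordinates so that $\theta=(\lambda,0,\dots,0)'$ with $\lambda\ge0$. This changes neither $\operatorname{tr}D$ nor $d_L$. Put

$$\alpha_i=E[r(T)X_iZ_i/T],\qquad\beta_i=E[r(T)X_i^2/T^2],\qquad\mu_i=2\alpha_i-a\beta_i.$$

These quantities are the same for all $i\ge2$. The off-diagonal entries of $D$ contribute nothing to the risk, by symmetry under sign changes of $Z_2,\dots,Z_p$. Since $r^2\le r$, under loss (1.2) we get

$$\begin{aligned}\Gamma/a&\ \ge\ D_{11}\mu_1+(\operatorname{tr}D-D_{11})\mu_2\\&\ =\ D_{11}\big(\mu_1+(q-1)\mu_2\big)+q(d_L-D_{11})\mu_2,\end{aligned} \tag{4.1.1}$$

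with equality when $r\equiv1$.

THEOREM 4.1.1. *Assume (1.3), and suppose that $p\ge4$, or that $p=3$ and $Z$ is s.s.u. If $Z$ satisfies $C(A)$ and $q>2$, then $\delta_{a,r}$ is minimax under (1.2) for all $r\in\mathcal R$ and $0\le a\le A(q-2)/(p-2)$.*

PROOF. We may assume $a>0$. Since $q\le p$, we have $a\le A$. If $\lambda=0$, then $\mu_1=\mu_2=(2\psi_r-a\varphi_r)/p\ge0$. Let $\lambda>0$. Since $0<D_{11}\le d_L$, it suffices to show that $\mu_2\ge0$ and $\mu_1+(q-1)\mu_2\ge0$.

By (2.2), Lemma 6.2.2 and $C(A)$,

$$\mu_2=E\Big[r(T)\frac{X_2^2(2T-a)}{T^2}\Big]\ge r(a/2)\,E\Big[\frac{X_2^2(2T-a)}{T^2}\Big]\ge r(a/2)\,\frac{2\psi-a\varphi}p\ge0.$$

Next we show that $\alpha_1+\alpha_2\ge0$. By approximation we may take $r$ smooth. Condition on $Z_3,\dots,Z_p$ and on $Z_1^2+Z_2^2$, and put $\tau=\sum_{i\ge3}Z_i^2$, which is positive almost surely. Then $(Z_1,Z_2)$ is uniform on a circle. The conditional mean of $r(T)(X_1Z_1+X_2Z_2)/T$ is a positive multiple of the outward flux, through a circle, of the planar field

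$$\frac{r(t)}t(x_1,x_2),\qquad t=x_1^2+x_2^2+\tau.$$

This field has divergence $2\tau r(t)/t^2+2(t-\tau)r'(t)/t\ge0$, which proves the claim.

It follows that

$$\alpha_1+(q-1)\alpha_2=\frac{p-q}{p-2}(\alpha_1+\alpha_2)+\frac{q-2}{p-2}\,\psi_r\ \ge\ \frac{q-2}{p-2}\,\psi_r.$$

Also $\beta_1+(q-1)\beta_2\le\varphi_r$. Therefore

$$\mu_1+(q-1)\mu_2\ge\frac{q-2}{p-2}(2\psi_r-A\varphi_r)\ge0.\qquad\square$$

LEMMA 4.1.1. *Assume (1.3), and suppose $a>0$ and $\delta_a$ is minimax under (1.2). Then $a\le2/ES^{-1}$. If $p\ge4$, then also $a\le2(q-2)ES/p$.*

PROOF. The first bound follows from $\Gamma(0)=a(\operatorname{tr}D/p)(2-aES^{-1})$.

For the second, let $\theta\to\infty$ along an eigenvector belonging to $d_L$, so that $\Gamma=ad_L(\mu_1+(q-1)\mu_2)$. By (6.2.1), as $\lambda\to\infty$,

$$\lambda^2\alpha_1\to-ES/p,\qquad\lambda^2\alpha_2\to ES/p,\qquad\lambda^2\beta_1\to1,\qquad\lambda^2\beta_2\to0. \tag{4.1.2}$$

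Indeed, the corresponding limits hold conditionally on $S$. Dominated convergence applies because $ES<\infty$ and because, by superharmonicity, the mean of $\|x\|^{-2}$ over a sphere or ball centered at $\theta$ is at most $\lambda^{-2}$. Thus $\lambda^2\Gamma\to ad_L(2(q-2)ES/p-a)$, and this limit must be nonnegative. □

### 4.2. The main theorem

THEOREM 4.2.1. *Let $Z$ be spherically symmetric and satisfy (1.3). Let the loss be (1.2), with $q=\operatorname{tr}D/d_L>2$. Take $A$ from any applicable line below:*

$$\begin{array}{ll}A=A(Z),&p\ge4;\\ A=A_4,&p=4;\\ A=c_3/E_0\|X\|^{-2},&p=3\text{ and }Z\text{ is s.s.u.};\\ A=2/E_0\|X\|^{-2},&p=3\text{ and }Z\text{ is a scale mixture of normals.}\end{array}$$

*Then $\delta_{a,r}$ is minimax for every nondecreasing $r$ with values in $[0,1]$, provided*

$$0\le a\le a^*:=\frac{q-2}{p-2}\,A.$$

*If $0<a<a^*$ and $r\not\equiv0$, then $\delta_{a,r}$ is strictly better than $X$.*

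*In each of the following cases the bound is best possible, in the sense that $\delta_a$ is not minimax for any $a>a^*$:*

*(i) $p=4$, $D=I$ and $A=A_4$, for every $Z$;*

*(ii) $p\ge4$ and $Q$ is nonincreasing, for every $D$; here $a^*=2(q-2)ES/p$;*

*(iii) $p\ge4$, $Q$ is nondecreasing and $D=I$; here $a^*=2/ES^{-1}$;*

*(iv) $p=3$, $D=I$, and either $Z$ is uniform in a ball, or $Z$ is a scale mixture of normals and $A=2/ES^{-1}$.*

PROOF. Minimaxity follows from Theorems 3.1.1, 3.3.1 and 3.4.1, combined with Theorem 4.1.1.

The quantity $\Gamma/a$ is affine in $a$ and is nonnegative at $a=a^*$. So for $0<a<a^*$,

$$\Gamma\ge a(a^*-a)E[r(T)^2X'DX/T^2].$$

If $r\not\equiv0$, the right side is positive for large $\|\theta\|$.

Case (i) is Theorem 3.3.1. Cases (ii) and (iii) follow from Theorem 3.2.1 and Lemma 4.1.1. Case (iv) follows from Theorem 2.2.1, after rescaling, and from Lemma 4.1.1. □

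Theorem 3.2.1(d) now gives the theorem of [8] in its original form, without condition (1.4).

COROLLARY 4.2.1. *Let $Z$ be s.s.u. and satisfy (1.3), and let $q>2$. Then $\delta_{a,r}$ is minimax under (1.2) for every $r\in\mathcal R$ and every $a$ satisfying (1.5), with $c=2p/(p+2)$ when $p\ge4$ and $c=c_3$ when $p=3$. In no dimension does the statement remain true with a larger $c$.*

The last assertion follows from cases (ii) and (iv) for the uniform distribution in a ball.

## 5. Remarks and conclusions

Dropping (1.4) admits functions such as $r(t)=t^2/(1+t^2)$, as well as threshold rules which leave small observations unshrunk. For these, the appropriate comparison is with Berger's bound. We give two examples under loss (1.1).

For the multivariate $t$ distribution with $\nu>2$ degrees of freedom, $Q(s)=(\nu+s)/(\nu+p-2)$. Berger's bound is $2(p-2)\nu/(\nu+p-2)$, which is less than $2\nu$ in every dimension. Theorem 4.2.1 gives the exact bound $2(p-2)$ for all $p\ge3$.

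For the density proportional to $\exp(-\|z\|^4)$ in $\mathbb R^4$, Berger's bound is $0$. The bound of [8], which requires (1.4), is $4/(3\sqrt\pi)\approx.752$. Theorem 4.2.1 gives the exact bound $\sqrt\pi/2\approx.886$.

Theorem 3.3.1 might suggest that minimaxity always passes from $\delta_a$ to $\delta_{a,r}$. This is false in higher dimensions.

PROPOSITION 5.1. *For each $p\ge5$ there are an s.s.u. distribution satisfying (1.3), a number $a>0$ and a function $r\in\mathcal R$ such that, under (1.1), $\delta_a$ is minimax and $\delta_{a,r}$ is not.*

PROOF. Let $B_R(\lambda)$ be the ratio $2\psi/\varphi$ at $\|\theta\|=\lambda$ for the uniform distribution in the ball of radius $R$. It is continuous, and $B_R(\lambda)=R^2B_1(\lambda/R)$. Put $\kappa=2(p-2)/(p+2)$. By (4.1.2), $B_1(\lambda)\to\kappa$ as $\lambda\to\infty$.

For the unit ball, integration by parts gives $2\psi=(p-2)E[(1-S)/T]$. Since $\|x\|^{-2}$ is strictly superharmonic for $p\ge5$, $E[T^{-1}\mid S]$ is strictly decreasing in $S$. The covariance inequality then gives $B_1>\kappa$ everywhere. The same identity and Lemma 6.2.1 give $0\le2\psi\le p$, and by scaling this holds for every radius.

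Choose $\eta\in(\kappa,2)$ such that $B_1>\eta$ on $[0,3]$, and choose $\lambda_1$ with $B_1(\lambda_1)<\eta$. Mix the uniform distributions in the balls of radii $1$ and $R>6$, with weights $1-\varepsilon$ and $\varepsilon$. Let $B=2\psi/\varphi$ for this mixture.

At each $\lambda$, $B$ is a weighted average of $B_1$ and $B_R$, and $B_R\ge\kappa R^2>2$. So $B>\eta$ on $[0,3]$. Since $2\psi\le p$ for the large ball, we can fix $\varepsilon>0$ so that $B(\lambda_1)<\eta$ for all $R$. For $\lambda\ge R/2$ we have $\|X\|\le3\lambda$, so the mixture satisfies

$$2\psi\ge\varepsilon\kappa R^2(3\lambda)^{-2},\qquad\varphi\le\lambda^{-2}.$$

Thus $B>2$ on $[R/2,\infty)$ if $R$ is large enough.

It follows that $B$ attains its minimum $a\in(0,2)$ at some $\lambda_*\in(3,R/2)$. Then $\delta_a$ is minimax, and its risk equals that of $X$ when $\|\theta\|=\lambda_*$. For such $\theta$, the density of $X$ is a positive constant $C$ on $\{\|x\|\le2\}$. With $r=1_{(4,\infty)}$, (2.1) gives

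$$\Gamma/a=-E\Big[\frac{2X'Z-a}T;\ T\le4\Big]=-C\int_{\|x\|\le2}\Big(2-\frac a{\|x\|^2}\Big)dx.$$

The mean of $\|x\|^{-2}$ over this ball is $p/(4(p-2))<1$. Hence $\Gamma<0$. □

Two questions remain open. For $p\ge5$ we have not determined the exact bound for an arbitrary distribution. For $p=3$ the constant $c_3$ is the best one common to all s.s.u. distributions and all $D$, but a particular distribution or a particular $D$ may allow more.

## 6. Appendix

### 6.1. Identities for the uniform distribution on a sphere

We use the notation of Section 2.1.

LEMMA 6.1.1. *For $p\ge4$, $H$ and $\Psi$ are continuously differentiable on $(0,\infty)$ and satisfy (2.1.2) and (2.1.3).*

PROOF. Put $d=s-l$. The event $T>b$ is the event $U>(b-s-l)/(2\sqrt{sl})$, and the density of $U$ is continuous on $\mathbb R$. For fixed $U$ we have $s\,\partial T/\partial s=(T+d)/2$. So for smooth $j(t,s)$, Leibniz's rule gives

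$$s\frac{\partial}{\partial s}E[j(T,s);T>b]=\int_b^\infty\Big(sj_s+\frac{t+d}2j_t\Big)g(t)\,dt+\frac{b+d}2\,j(b,s)g(b),$$

and the right side is continuous in $s$. The choice $j=s/t$ gives (2.1.2). The choice $j=(t+s-l)/(2t)$ gives

$$s\Psi'+m\Psi-mH=\frac14\int_b^\infty\Big(2m-\frac{(2m-1)(s+l)}t-\frac{d^2}{t^2}\Big)g(t)\,dt+\frac{(b+d)^2}{4b}g(b).$$

Now $\Delta(t)=-t^2+2(s+l)t-d^2$. By (2.1.1), the last integrand is the derivative of $-\Delta(t)g(t)/t$. The right side therefore equals

$$\frac{\Delta(b)+(b+d)^2}{4b}\,g(b)=s\,g(b).\qquad\square$$

LEMMA 6.1.2. *If $p=4$, then $I(s,l)=(\pi l)^{-1}\arccos\chi$, where $\chi=(b+s-l)/(2\sqrt{bs})$ and $\arccos$ is extended as in Lemma 2.1.4.*

PROOF. Here $g=\Delta_+^{1/2}/(2\pi sl)$ and $1-\chi^2=\Delta(b)/(4bs)$. As functions of $b>0$, both sides are continuous, vanish for large $b$, and are locally constant where $\Delta(b)<0$. Where $\Delta(b)>0$,

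$$\frac{\partial I}{\partial b}=\frac{(b+s-l)g'(b)-g(b)}{2b}=\frac{s-l-b}{2\pi l\,b\sqrt{\Delta(b)}}=\frac1{\pi l}\frac\partial{\partial b}\arccos\chi.\qquad\square$$

### 6.2. Auxiliary lemmas

LEMMA 6.2.1. *If $p\ge4$ or $Z$ is s.s.u., then $\varphi(\theta)=E\|\theta+Z\|^{-2}$ is nonincreasing in $\|\theta\|$. In particular $\varphi\le ES^{-1}$.*

PROOF. Since $\varphi$ is radial, $\varphi(\theta)$ is the expectation of the mean of $\|x\|^{-2}$ over the sphere with center $Z$ and radius $\|\theta\|$. For $p\ge4$ the function $\|x\|^{-2}$ is superharmonic, so this mean is nonincreasing in the radius.

For s.s.u. $Z$, Anderson's theorem [1] states that $P(\|\theta+Z\|\le\rho)$ is nonincreasing in $\|\theta\|$ for every $\rho$. This gives the result. □

LEMMA 6.2.2. *Assume (1.3), and suppose that $p\ge4$ or $Z$ is s.s.u. If $\theta=(\lambda,0,\dots,0)'$ with $\lambda>0$, then*

$$E[X_2^2/T^2]\le\varphi(\theta)/p\qquad\text{and}\qquad E[X_2^2/T]\ge\psi(\theta)/p.$$

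PROOF. Given $Z_3,\dots,Z_p$ and $Z_1^2+Z_2^2$, the pair $(Z_1,Z_2)$ is uniform on a circle, on which $T>0$ almost surely. The angular derivative of $X_2/T$ along this circle is

$$\Big(Z_1\frac\partial{\partial Z_2}-Z_2\frac\partial{\partial Z_1}\Big)\frac{X_2}T=\frac{Z_1}T+\frac{2\lambda X_2^2}{T^2},$$

and it has conditional mean zero. Hence

$$E[X_1/T]=\lambda\big(\varphi(\theta)-2E[X_2^2/T^2]\big).$$

The field $x/\|x\|^2$ has divergence $(p-2)\|x\|^{-2}$, and for $p\ge3$ its singularity contributes no flux. By the divergence theorem and Fubini's theorem, the flux of the radial field $y\mapsto E[(y+Z)/\|y+Z\|^2]$ through the sphere $\|y\|=\lambda$ is $(p-2)\int_{\|y\|\le\lambda}\varphi(y)\,dy$. Divide by the area of the sphere and use Lemma 6.2.1. This gives

$$E[X_1/T]\ge(p-2)\lambda\varphi(\theta)/p.$$

The last two displays prove the first inequality.

Now let $Y=\theta+\sqrt S\,W$, with $W$ uniform in the unit ball and independent of $S$. The divergence theorem on the ball with center $\theta$ and radius $\sqrt S$ gives, as in [9],

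$$E\Big[\frac{X_iZ_i}T\,\Big|\,S\Big]=\frac Sp\,E\Big[\frac1{\|Y\|^2}-\frac{2Y_i^2}{\|Y\|^4}\,\Big|\,S\Big]. \tag{6.2.1}$$

Summing over $i$, we get $\psi=(p-2)p^{-1}E[S\|Y\|^{-2}]$. Given $S$, the vector $Y-\theta$ is s.s.u., so the first inequality applies to $Y$. Taking $i=2$ in (6.2.1) then gives

$$E[X_2^2/T]\ge(p-2)p^{-2}E[S\|Y\|^{-2}]=\psi/p.\qquad\square$$

LEMMA 6.2.3. *The constant in (2.2.2) satisfies $.974<c_3<.9743$.*

PROOF. The function $c$ is continuous, with $c(0)=2$ and $c(1)=1$. As $\lambda\to\infty$, we have $\Lambda=\frac23\lambda^{-2}+\frac2{15}\lambda^{-4}+O(\lambda^{-6})$, so $c(\lambda)\to6/5$.

Put $u=1-\lambda^2$. For $\lambda\ne0,1$, differentiation gives $\lambda u\Lambda'=2-(1+\lambda^2)\Lambda$, and hence

$$\lambda u\,c'=2c(1-c)-(6-5c)u. \tag{6.2.2}$$

Let $\gamma=.974$, and put

$$u_0=\frac{2\gamma(1-\gamma)}{6-5\gamma}=.044821\ldots,\qquad\lambda_0=\sqrt{1-u_0}=.977332\ldots.$$

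Then $\Lambda(\lambda_0)=1.10246\ldots$ and $c(\lambda_0)=.97428\ldots$. This gives the upper bound and shows that $c(\lambda_0)>\gamma$.

At a solution of $c(\lambda)=\gamma$, the right side of (6.2.2) equals $(6-5\gamma)(u_0-u)$. So $c'<0$ at any solution in $(0,\lambda_0)$ or $(1,\infty)$, and $c'>0$ at any solution in $(\lambda_0,1)$.

On the other hand, $c>\gamma$ at $\lambda_0$ and for large $\lambda$. The largest solution in $(0,\lambda_0)$, or in $(1,\infty)$, would therefore have $c'\ge0$. The smallest solution in $(\lambda_0,1)$ would have $c'\le0$. Thus there are no solutions, and $c>\gamma$ everywhere. The infimum is attained because $c(\lambda_0)<6/5$, so $c_3>\gamma$. □
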